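# Optimality Equations for Average Cost Markov Decision Processes with Inf-Compact Costs and Locally Bounded Relative Values

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov decision process, average cost per unit time, optimality equation, relative value function, inventory control

**MSC Subject Classifications:** Primary: 90C40; Secondary: 90B05

**Abstract**

Consider a Markov decision process with Borel state and action spaces, inf-compact costs, weakly continuous transition probabilities, and finite optimal average cost. Feinberg and Lewis derived the average cost optimality inequality from local boundedness of the discounted relative value functions. We show that the same assumptions yield a Borel solution of the optimality *equation*, with no equicontinuity, irreducibility, or ergodicity condition. If the relative value functions are pointwise bounded, local boundedness is needed at only one point in the support of each optimal invariant measure. The infimum in the equation need not be attained.

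If nearby transition probabilities overlap uniformly on compact sets, as they do under setwise continuity in the state and action, then pointwise boundedness suffices and gives more. A subsequence of the relative value functions converges at every state to an inf-compact solution, and a stationary optimal policy attains the infimum. The results are applied to multi-product inventory models with possibly discontinuous costs.

## 1 Introduction

For a discrete-time Markov decision process (MDP), the average cost optimality inequality (ACOI) is enough to identify an optimal stationary policy. The average cost optimality equation (ACOE) says more: its solution is a terminal cost for which the optimal finite-horizon costs grow exactly linearly. The inequality may hold when the equation does not; see Cavazos-Cadena [3].

Schäl [19] derived the ACOI for compact action sets from pointwise boundedness of the discounted relative value functions $u_\alpha$. Feinberg and Lewis [11, Theorem 4.7] allowed noncompact action sets and required local boundedness, Assumption (LB). Feinberg, Kasyanov, and Zadoianchuk [10] later showed that (LB) is unnecessary for the inequality. This paper shows that, in the weakly continuous setting of [11], (LB) yields the equation, and that much less than (LB) is enough.

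One established route to the ACOE assumes compactness or convergence of the functions $u_\alpha$. Hernández-Lerma and Lasserre [16, Section 5.5] and Feinberg and Liang [12] assume equicontinuity and an integrable majorant. Feinberg, Kasyanov, and Liang [8] assume lower semi-equicontinuity, pointwise convergence along a sequence, and asymptotic uniform integrability; see [9] for a recent continuation.

A second route uses recurrence. Jaśkiewicz and Nowak [17] and Vega-Amaya [21] impose uniform stability conditions. Arapostathis and Borkar [1] use a strong Feller kernel and a single minorization on a set containing all low-cost states. Costa and Dufour [5] also obtain equalities for Feller models without assuming convergence of the relative value functions. We do not claim to contain all of these results, several of which allow costs that are not inf-compact in the state.

Three of our tools are borrowed:

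- For countable state spaces, the equation has been derived from the accessibility of a finite set [4], [20, Section 7.4].
- Optimal invariant measures come from the minimum pair approach [15].
- Monotone iteration from an inequality to an equation is used in [13] for finite spaces and in [2] for compact spaces.

The new steps concern the gap between the upper and lower limits of $u_\alpha$. We show that this gap is bounded by a constant, even when the limits themselves are unbounded. Under an overlap condition, we show that it vanishes along a subsequence.

Section 2 defines the model, and Section 3 collects the results we use. Section 4 contains the main results: Theorem 4.7 on the validity of the ACOE, Theorem 4.9 on convergence and attainment, and Theorem 4.10 for transition probabilities that are setwise continuous in the action only. Section 5 verifies the overlap condition, gives a condition for convergence without subsequences, and presents two counterexamples. Section 6 treats inventory control, and Section 7 concludes.

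## 2 Model Definition

The state space $\mathbb X$, with metric $\rho$, and the action space $\mathbb A$ are Borel subsets of Polish spaces. The actions available at $x$ form the set $A(x)$. The set
$$Z=\{(x,a):x\in\mathbb X,\ a\in A(x)\}$$
is Borel and contains the graph of a Borel mapping $\phi:\mathbb X\to\mathbb A$. Such mappings are called stationary policies. General policies may be randomized and history dependent. The one-step cost $c:Z\to[0,\infty)$ is Borel, and $q(\cdot|z)$ is a transition kernel from $Z$ to $\mathbb X$.

Write $z_t=(x_t,a_t)$ for the state and action at time $t$. For $\alpha\in(0,1)$, the optimal discounted and average costs are
$$v_\alpha(x)=\inf_\pi\mathbb E_x^\pi\sum_{t=0}^\infty\alpha^tc(z_t),\qquad w(x)=\inf_\pi\limsup_{N\to\infty}\frac1N\mathbb E_x^\pi\sum_{t=0}^{N-1}c(z_t).$$
For a Borel function $f:\mathbb X\to[0,\infty]$, put
$$qf(z)=\int f(y)q(dy|z),\qquad Tf(x)=\inf_{a\in A(x)}\{c(x,a)+qf(x,a)\}.$$
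For probability measures, $\|P-Q\|=\sup_B|P(B)-Q(B)|\in[0,1]$. The following condition is assumed throughout.

**Assumption (G).** $\inf_xw(x)<\infty$.

Define
$$m_\alpha=\inf_xv_\alpha(x),\qquad u_\alpha=v_\alpha-m_\alpha,\qquad w_\alpha=(1-\alpha)m_\alpha,\qquad w^*=\liminf_{\alpha\uparrow1}w_\alpha .$$
Then $w^*<\infty$. Suppose a Borel function $g:\mathbb X\to[0,\infty)$ and a stationary policy $\phi$ satisfy the ACOI
$$w^*+g(x)\ge c(x,\phi(x))+qg(x,\phi(x)),\qquad x\in\mathbb X.\tag{2.1}$$
Then $\phi$ is average cost optimal and $w(x)=w^*$ for all $x$; see [19, Lemma 1.2 and Proposition 1.3]. We seek a Borel function $h:\mathbb X\to[0,\infty)$ that satisfies the ACOE
$$w^*+h(x)=\inf_{a\in A(x)}\{c(x,a)+qh(x,a)\},\qquad x\in\mathbb X.\tag{2.2}$$

We use three boundedness conditions.

**Assumption (B).** $\sup_{\alpha<1}u_\alpha(x)<\infty$ for all $x$.

**Assumption (LB).** For some $\alpha_0<1$, the function $\sup_{\alpha_0\le\alpha<1}u_\alpha$ is bounded on a neighborhood of each state.

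**Assumption (Bs).** A sequence $\alpha_n\uparrow1$ is given such that $\bar u(x):=\limsup_nu_{\alpha_n}(x)<\infty$ for all $x$.

Each of (B) and (LB) implies (Bs) for every sequence. Given a sequence, we write $u_n=u_{\alpha_n}$ and $w_n=w_{\alpha_n}$.

## 3 Known Results

A function is *inf-compact* if all of its level sets $\{f\le\lambda\}$, $\lambda\in\mathbb R$, are compact. The following assumptions are those of [11], except that (Wu) here does not require $\mathbb X$ to be locally compact.

**Assumptions (Wu).**
1. $c$ is inf-compact on $Z$.
2. $q(\cdot|z)$ is weakly continuous in $z\in Z$.

**Assumptions (Su).** For each $x\in\mathbb X$:
1. $c(x,\cdot)$ is inf-compact on $A(x)$.
2. $q(B|x,\cdot)$ is continuous on $A(x)$ for every Borel set $B$.

Let $\mathcal L$ be the class of functions $f:\mathbb X\to[0,\infty]$ that are lower semi-continuous under (Wu), and Borel under (Su).

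**Proposition 3.1** ([10, Lemma 3.4 and Theorem 4.1]; [7]). *Let (Wu) or (Su) hold.*

*(i) If $f\in\mathcal L$, then $Tf\in\mathcal L$, and some stationary policy attains the infimum in $Tf(x)$ for all $x$.*

*(ii) For each $\alpha$, we have $u_\alpha\in\mathcal L$, and a stationary discount optimal policy $\phi_\alpha$ exists. Every such policy satisfies*
$$w_\alpha+u_\alpha(x)=T(\alpha u_\alpha)(x)=c(x,\phi_\alpha(x))+\alpha\,qu_\alpha(x,\phi_\alpha(x)).\tag{3.1}$$

We fix an arbitrary such policy $\phi_\alpha$ for each $\alpha$.

**Lemma 3.2** ([10, Lemma 3.5]). *If probability measures $P_n$ converge weakly to $P$ on a metric space and the functions $f_n\ge0$ are Borel, then*
$$\int\liminf_{n\to\infty,\,y\to x}f_n(y)\,P(dx)\le\liminf_n\int f_n\,dP_n .$$

The next result is the part of the main theorem of [11] that we strengthen.

**Theorem 3.3** ([11, Theorem 4.7]). *Let (LB) hold and $\alpha_n\uparrow1$. If (Wu) holds and $\mathbb X$ is locally compact, then some stationary policy satisfies (2.1) with $g$ equal to the inf-compact function*
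$$u(x)=\liminf_{n\to\infty,\,y\to x}u_n(y).\tag{3.2}$$
*If (Su) holds, then some stationary policy satisfies (2.1) with $g=\liminf_nu_n$.*

The policy in [11] is a limit of discount optimal actions along subsequences that depend on the state. Under (Wu), these actions are taken at nearby states.

## 4 Main Structural Results

For a probability measure $\nu$ on $Z$, let $\nu^{\mathbb X}$ be its marginal on $\mathbb X$, and let $\nu q=\int q(\cdot|z)\nu(dz)$.

**Definition 4.1.** A probability measure $\mu$ on $Z$ is *invariant* if $\mu^{\mathbb X}=\mu q$. An invariant measure is *optimal* if $\int c\,d\mu=w^*$.

The following facts are standard in the minimum pair approach; cf. [15] and [16, Section 5.7]. We prove the version we need.

**Lemma 4.2.** *Let (Wu) hold.*

*(i) Suppose probability measures $\nu_j$ on $Z$ satisfy $\sup_j\int c\,d\nu_j<\infty$ and $\|\nu_j^{\mathbb X}-\nu_jq\|\to0$. Then a subsequence converges weakly to an invariant measure $\mu$ with $\int c\,d\mu\le\limsup_j\int c\,d\nu_j$.*

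*(ii) The minimum of $\int c\,d\mu$ over invariant measures is $w^*$. Moreover, $w_\alpha\le w^*$ for all $\alpha$, and $w_\alpha\to w^*$ as $\alpha\uparrow1$.*

**Proof.** (i) Markov's inequality and inf-compactness make the sequence tight. Let $\mu$ be a weak limit point. If $f$ is bounded and continuous, so is $qf$, and hence $\int f\,d\mu^{\mathbb X}=\int qf\,d\mu$. The cost inequality follows from lower semi-continuity of $c$.

(ii) Choose $y_\alpha$ with $v_\alpha(y_\alpha)\le m_\alpha+1$, and set
$$\nu_\alpha=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb P_{y_\alpha}^{\phi_\alpha}(z_t\in\cdot).$$
Then $\int c\,d\nu_\alpha\le w_\alpha+1-\alpha$ and $\nu_\alpha^{\mathbb X}=(1-\alpha)\delta_{y_\alpha}+\alpha\nu_\alpha q$. Apply (i) along a sequence on which $w_\alpha\to w^*$. This gives an invariant measure with cost at most $w^*$.

Conversely, disintegrate any invariant measure as $\mu(dx,da)=\mu^{\mathbb X}(dx)\pi(da|x)$. Under the randomized stationary policy $\pi$ and the initial distribution $\mu^{\mathbb X}$, each $z_t$ has distribution $\mu$. Thus $w_\alpha\le\int c\,d\mu$ for every $\alpha$. These two bounds and the definition of $w^*$ prove (ii). ∎

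Under (Wu) and (Bs), $u$ denotes the function (3.2). It is lower semi-continuous and satisfies $0\le u\le\bar u<\infty$. The next lemma is the usual derivation of the ACOI [10, 19].

**Lemma 4.3.** *Let (Wu) and (Bs) hold. Suppose $n_i\to\infty$, $y_i\to x$, and $u_{n_i}(y_i)\to u(x)$. Then the sequence $(y_i,\phi_{\alpha_{n_i}}(y_i))$ has a limit point. Each limit point $z=(x,a)$ belongs to $Z$ and satisfies*
$$w^*+u(x)\ge c(z)+qu(z).\tag{4.1}$$
*In particular, $w^*+u\ge Tu$.*

**Proof.** By (3.1), the sequence eventually lies in a level set of $c$. Pass to the limit in (3.1) along a convergent subsequence, using lower semi-continuity of $c$ and Lemmas 3.2 and 4.2(ii). The last assertion follows because such $n_i$ and $y_i$ exist for every $x$. ∎

We measure the discontinuity of $q$ in variation by
$$\theta(z)=\inf_{U}\ \sup_{z'\in U}\|q(\cdot|z')-q(\cdot|z)\|\in[0,1],$$
where $U$ ranges over the neighborhoods of $z$ in $Z$. The following condition replaces (LB).

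**Assumption (R).** Each optimal invariant measure $\mu$ has at least one of the following properties.

- (a) $\limsup_{n\to\infty,\,y\to x}u_n(y)<\infty$ at some point $x$ in the support of $\mu^{\mathbb X}$.
- (b) $\mathbb X$ is a Baire space (for example, locally compact or Polish), and the support of $\mu^{\mathbb X}$ has nonempty interior.
- (c) $\theta(z)<1$ at some point $z$ in the support of $\mu$.

For $k=1,2,\dots$, define
$$G_k=\{x:u_n(x)\le k\text{ for all }n\ge k\},\qquad\tau_k=\inf\{t\ge0:x_t\in G_k\}.$$
The sets $G_k$ increase. They cover $\mathbb X$ under (Bs), and they are closed under (Wu).

Say that $G_k$ is *costly to avoid* if, for every stationary policy $\phi$, state $x$, and integer $N\ge1$, the stopping time $\sigma=\min\{\tau_k,N\}$ satisfies
$$\mathbb E_x^\phi\sigma\ge k\quad\Longrightarrow\quad\mathbb E_x^\phi\sum_{t<\sigma}c(z_t)\ge\Big(w^*+\frac1k\Big)\mathbb E_x^\phi\sigma.\tag{4.2}$$

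**Lemma 4.4.** *Under (Wu), (Bs), and (R), some $G_k$ is costly to avoid.*

**Proof.** We first show that for each optimal invariant measure $\mu$ there are an open set $U\subseteq Z$, an index $j$, and $\eta>0$ such that
$$\mu(U)>0,\qquad q(G_j|z)\ge\eta\quad\text{for all }z\in U.\tag{4.3}$$

The set of points at which the upper limit in (a) is finite is $O=\bigcup_j\operatorname{int}G_j$. In case (a), therefore, some $j$ satisfies
$$\int q(\operatorname{int}G_j|z)\,\mu(dz)=\mu^{\mathbb X}(\operatorname{int}G_j)>0.$$
The integrand is lower semi-continuous, so we may take $U=\{z:q(\operatorname{int}G_j|z)>\eta\}$ for a small $\eta$.

In case (b), the closed sets $G_j$ cover a Baire space, so $O$ is dense. It therefore meets the support of $\mu^{\mathbb X}$, and (a) holds.

In case (c), choose $\eta>0$ and an open neighborhood $U$ of the given point $z$ on which $\|q(\cdot|z')-q(\cdot|z)\|\le1-2\eta$. Then choose $j$ with $q(G_j|z)\ge1-\eta$. This proves (4.3) in all cases.

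Now suppose that, for each $k$, (4.2) fails for some policy, initial state $y_k$, and $N$. Let $\ell_k=\mathbb E\sigma\ge k$ for this choice, and define the probability measure
$$\nu_k(B)=\frac1{\ell_k}\mathbb E\sum_{t<\sigma}1_B(z_t).$$
Then $\int c\,d\nu_k<w^*+1/k$ and $\nu_k^{\mathbb X}(G_k)=0$. Since $\sigma$ is a bounded stopping time, telescoping gives
$$\nu_k^{\mathbb X}-\nu_kq=\frac{\delta_{y_k}-\mathbb P(x_\sigma\in\cdot)}{\ell_k}.$$
By Lemma 4.2, a subsequence converges weakly to an optimal invariant measure $\mu$. Take $U$, $j$, and $\eta$ from (4.3). For $k\ge j$,
$$\eta\,\nu_k(U)\le\nu_kq(G_j)\le\nu_k^{\mathbb X}(G_j)+\frac1k=\frac1k.$$
As $U$ is open, this forces $\mu(U)=0$, a contradiction. ∎

The next estimate is central. The coefficient of $g$ in it tends to one when $w_n\to w^*$.

**Lemma 4.5.** *Let (Wu) or (Su) hold, and let $G_k$ be costly to avoid. If $g$ and $\phi$ satisfy (2.1), then*
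$$u_n\le g+k+k|w^*-w_n|(1+g),\qquad n\ge k.\tag{4.4}$$

**Proof.** Write $\mathbb E=\mathbb E_x^\phi$, $\tau=\tau_k$, and $\sigma=\min\{\tau,N\}$. Since $g\ge0$, (2.1) implies that, for each $\alpha\in(0,1]$, the process
$$\sum_{s<t}\alpha^s(c(z_s)-w^*)+\alpha^tg(x_t)$$
is a supermartingale. Hence
$$\mathbb E\sum_{t<\sigma}\alpha^tc(z_t)\le g(x)+w^*\,\mathbb E\sum_{t<\sigma}\alpha^t.\tag{4.5}$$
For $\alpha=1$, (4.2) and (4.5) give $\mathbb E\sigma\le\max\{k,kg(x)\}$. Letting $N\to\infty$, we obtain $\mathbb E\tau\le k(1+g(x))$, and (4.5) holds with $\tau$ in place of $\sigma$.

Take $\alpha=\alpha_n$ with $n\ge k$. Consider the policy that follows $\phi$ before time $\tau$ and $\phi_\alpha$ afterwards. Since $v_\alpha\le m_\alpha+k$ on $G_k$,
$$v_\alpha(x)\le g(x)+w^*\,\mathbb E\sum_{t<\tau}\alpha^t+(m_\alpha+k)\,\mathbb E\alpha^\tau.$$
Subtract $m_\alpha$ and use the identity $m_\alpha(1-\mathbb E\alpha^\tau)=w_n\mathbb E\sum_{t<\tau}\alpha^t$. This gives $u_n(x)\le g(x)+k+|w^*-w_n|\,\mathbb E\tau$, and (4.4) follows. ∎

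**Proposition 4.6.** *Let (Wu) or (Su) hold. Suppose (Bs) holds, $w_n\to w^*$, and $G_k$ is costly to avoid. Let $g\in\mathcal L$ satisfy $g\le\bar u$ and $w^*+g\ge Tg$. Then*
$$\bar u\le g+k,\qquad w^*+\bar u\le T\bar u.\tag{4.6}$$
*Moreover, the functions $h_0=g+k$ and $h_{j+1}=Th_j-w^*$ belong to $\mathcal L$ and decrease to a solution $h$ of (2.2), with $\bar u\le h\le g+k$.*

**Proof.** Proposition 3.1(i) supplies a policy satisfying (2.1). Thus (4.4) holds, and it gives the first inequality in (4.6).

Fix $z=(x,a)\in Z$. By (3.1), $w_n+u_n(x)\le c(z)+qu_n(z)$. If $qg(z)<\infty$, then (4.4) provides a $q(\cdot|z)$-integrable majorant for $u_n$, $n\ge k$. The reverse Fatou lemma then yields
$$w^*+\bar u(x)\le c(z)+q\bar u(z).$$
If $qg(z)=\infty$, this inequality is trivial because $\bar u\ge g$. This proves (4.6).

The operator $T$ is monotone and commutes with the addition of constants. Since $h_1\le h_0$ and $\bar u\le h_0$, induction gives $\bar u\le h_{j+1}\le h_j$ and $h_j\in\mathcal L$. Let $h=\lim_jh_j$, so that $g\le h\le h_j\le g+k$.

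We have $qh_j(z)\downarrow qh(z)$ for every $z$. Indeed, this is dominated convergence if $qg(z)<\infty$, and otherwise all these integrals are infinite. Therefore
$$w^*+h(x)=\inf_j\inf_{a\in A(x)}\{c(x,a)+qh_j(x,a)\}=\inf_{a\in A(x)}\{c(x,a)+qh(x,a)\}.\qquad∎$$

We can now state the first main result.

**Theorem 4.7.** *Let (Wu), (Bs), and (R) hold.*

1. *There are a Borel function $h:\mathbb X\to[0,\infty)$ and a constant $k$ such that the ACOE (2.2) holds at every state and $u\le\bar u\le h\le u+k$.*
2. *There are finite lower semi-continuous functions $h_j\downarrow h$ and stationary average cost optimal policies $\psi_j$ such that, for all $x$ and $N$,*
$$Nw^*+h(x)\le\inf_\pi\mathbb E_x^\pi\Big[\sum_{t<N}c(z_t)+h(x_N)\Big]\le\mathbb E_x^{\psi_j}\Big[\sum_{t<N}c(z_t)+h(x_N)\Big]\le Nw^*+h_j(x).$$

**Proof.** By Lemmas 4.2–4.4, Proposition 4.6 applies with $g=u$. This proves statement 1.

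Let $\psi_j$ attain the infimum in $Th_j$. Since $Th_j\le w^*+h_j$, the pair $(h_j,\psi_j)$ satisfies (2.1), so $\psi_j$ is optimal. Iterating (2.1) and using $h\le h_j$ gives the upper bound. Iterating $c(x,a)+qh(x,a)\ge w^*+h(x)$ gives the lower bound. ∎

**Corollary 4.8.** *Under (Wu), the conclusions of Theorem 4.7 hold in each of the following cases.*

1. *(LB) holds and $\alpha_n\uparrow1$ is arbitrary.*
2. *(Bs) holds, $\mathbb X$ is a Baire space, and the support of each $q(\cdot|z)$ has nonempty interior.*

**Proof.** Let $O$ be the set from the proof of Lemma 4.4. In the first case $O=\mathbb X$. In the second case $O$ is open and dense, so $q(O|z)>0$ for all $z$. In both cases $\mu^{\mathbb X}(O)>0$ for every invariant measure $\mu$, and (R)(a) holds. ∎

The first case turns the inequality of Theorem 3.3 into an equation under (Wu), with no additional assumption. Also, a pointwise bounded equicontinuous sequence is locally bounded. Thus, for inf-compact costs, Theorem 4.7 contains the existence assertion of [12] and dispenses with its integrable majorant.

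Example 5.4 below shows that the infimum in (2.2) need not be attained. The next condition restores attainment. It allows $q$ to be discontinuous in variation, and it places no restriction on how states communicate.

**Assumption (O).** $\sup_{z\in C}\theta(z)<1$ for every nonempty compact set $C\subseteq Z$.

**Theorem 4.9.** *Let (Wu), (Bs), and (O) hold. After passing to a subsequence of $\alpha_n$ that does not depend on the state, and defining $u$ by (3.2) for this subsequence, the following statements hold.*

1. *$u_n(x)\to u(x)$ for every $x$. The function $u$ is inf-compact, and $\min u=0$.*
2. *$u$ solves the ACOE (2.2), and a stationary average cost optimal policy attains the infimum at every state.*
3. *For each $x$, the sequence $\phi_{\alpha_n}(x)$ has a limit point, and every limit point attains this infimum.*

**Proof.** Every sequence of functions on a separable metric space has a $\Gamma$-convergent subsequence [6, Theorem 8.5 and Proposition 8.1]. This means that, after passing to a subsequence, for each $x$ there are points $y_n\to x$ with $u_n(y_n)\to u(x)$.

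Assumption (O) implies (R)(c). Hence (4.4) and (4.6) hold for this subsequence with $g=u$. Put
$$\Delta=\bar u-u,\qquad M=\sup_x\Delta(x)\in[0,k].$$
We show that $M=0$ in two steps.

*Step 1. For each $x$ there is $z=(x,a)\in Z$ that satisfies (4.1) and*
$$\Delta(x)\le q\Delta(z),\qquad\Delta(x)\le\theta(z)M.\tag{4.7}$$

Take $y_n$ as above and set $\zeta_n=(y_n,\phi_{\alpha_n}(y_n))$. Within this step, restrict $n$ to a subsequence on which $u_n(x)\to\bar u(x)$ and $\zeta_n\to z$. Lemma 4.3 permits this and gives (4.1). In particular, $qu(z)<\infty$. Subtracting (4.1) from $w^*+\bar u(x)\le c(z)+q\bar u(z)$ gives the first inequality in (4.7).

For the second inequality, apply (3.1) at $x$ and at $y_n$. For large $n$ all terms are finite, and
$$u_n(x)-u_n(y_n)\le c(z)-c(\zeta_n)+\alpha_n[qu_n(z)-qu_n(\zeta_n)].\tag{4.8}$$
The left side tends to $\Delta(x)$, and $\limsup_n[c(z)-c(\zeta_n)]\le0$.

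To bound the last term, use the whole $\Gamma$-convergent sequence to define
$$g_j(y)=\min\Big\{j,\ \inf_{m\ge j}\inf_{y'\in\mathbb X}[u_m(y')+j\rho(y,y')]\Big\}.$$
These functions are bounded, continuous, and nondecreasing in $j$. They satisfy $g_j\le u_m$ for $m\ge j$, and hence $g_j\le u$. If $b<u(y)$, then $u_m>b$ on a fixed ball around $y$ for all large $m$, so $g_j(y)\ge b$ for large $j$. Thus $g_j\uparrow u$.

Fix $j$. For $n\ge j$, write
$$u_n=g_j+\min\{u_n-g_j,M\}+(u_n-g_j-M)^+.$$
The middle term takes values in $[0,M]$, so
$$qu_n(z)-qu_n(\zeta_n)\le[qg_j(z)-qg_j(\zeta_n)]+M\|q(\cdot|z)-q(\cdot|\zeta_n)\|+q\big[(u_n-g_j-M)^+\big](z).$$
The first term on the right tends to zero by weak continuity. The upper limit of the second is at most $\theta(z)M$. For the third, (4.4) permits the reverse Fatou lemma. Since $\bar u-M\le u$, its upper limit is at most $q(u-g_j)(z)$.

Substitution in (4.8) gives
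$$\Delta(x)\le\theta(z)M+q(u-g_j)(z).$$
The last term tends to zero as $j\to\infty$, because $qu(z)<\infty$. This proves (4.7).

*Step 2. $M=0$.*

For $\varepsilon>0$, let $M_\varepsilon=\sup(\Delta-\varepsilon u)$, and choose $x$ with $\Delta(x)-\varepsilon u(x)\ge M_\varepsilon-\varepsilon$. For the point $z$ from Step 1, (4.1) and (4.7) give
$$M_\varepsilon\ge q\Delta(z)-\varepsilon\,qu(z)\ge\Delta(x)-\varepsilon u(x)+\varepsilon(c(z)-w^*)\ge M_\varepsilon+\varepsilon(c(z)-w^*-1).$$
Thus $z$ lies in the compact set $\{c\le w^*+1\}$, which does not depend on $\varepsilon$. Let $\theta^*<1$ be the supremum of $\theta$ on this set. Then
$$M_\varepsilon-\varepsilon\le\Delta(x)\le\theta^*M.$$
Since $u$ is finite, $M_\varepsilon\to M$ as $\varepsilon\downarrow0$. Hence $M\le\theta^*M$, and $M=0$.

We now have $u\le\liminf_nu_n\le\bar u=u$, which proves pointwise convergence. Lemma 4.3 and (4.6) give $w^*+u=Tu$, and Proposition 3.1(i) completes statement 2. Statement 3 follows from Lemma 4.3 with $y_i=x$.

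The closed set $\{u\le\lambda\}$ lies in the projection of $\{c\le w^*+\lambda\}$, so $u$ is inf-compact. Finally, choose states $y_n$ with $u_n(y_n)\le1/n$. By (3.1) they lie in the projection of $\{c\le w^*+1\}$. They therefore have a limit point, and $u$ vanishes there by (3.2). ∎

Under (Su), Assumption (LB) does not imply the ACOE; see Example 5.3. A uniform bound on the low-cost states is sufficient.

**Theorem 4.10.** *Let (Su) and (B) hold. Suppose that, for some $\varepsilon>0$ and $\alpha_0<1$, the function $\sup_{\alpha_0\le\alpha<1}u_\alpha$ is bounded on*
$$K=\Big\{x:\min_{a\in A(x)}c(x,a)\le w^*+\varepsilon\Big\}.$$
*Then (2.2) has a Borel solution $h:\mathbb X\to[0,\infty)$, and a stationary average cost optimal policy attains the infimum.*

**Proof.** Choose $\alpha_n\uparrow1$ with $w_n\to w^*$, and let $g=\liminf_nu_n$. We first recall why $w^*+g\ge Tg$; cf. [14].

Fix $x$. By (3.1) and inf-compactness, there is a subsequence on which $u_n(x)\to g(x)$ and $\phi_{\alpha_n}(x)\to a\in A(x)$. For each $j$, setwise continuity makes $q(\inf_{m\ge j}u_m)(x,\cdot)$ lower semi-continuous. Thus (3.1) gives
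$$w^*+g(x)\ge c(x,a)+q\Big(\inf_{m\ge j}u_m\Big)(x,a).$$
Letting $j\to\infty$ proves the inequality.

For large $k$, we have $K\subseteq G_k$ and $1/k\le\varepsilon$. Every step before $\tau_k$ then costs at least $w^*+1/k$, so $G_k$ is costly to avoid. Apply Propositions 4.6 and 3.1(i). ∎

## 5 The Roles of Setwise Continuity and Local Boundedness

Assumption (O) holds whenever a nontrivial part of $q$ is setwise continuous. The following condition is a controlled variant of the T-chain property of Meyn and Tweedie [18, Chapter 6].

**Assumption (T).** There is a substochastic kernel $p\le q$ such that $p(\mathbb X|z)>0$ for all $z$, and $p(B|\cdot)$ is continuous on $Z$ for every Borel set $B$.

**Lemma 5.1.** *Assumption (T) implies Assumption (O).*

**Proof.** See the Appendix.

In particular, suppose that $c$ is inf-compact on $Z$ and $q$ is setwise continuous on $Z$. These are Assumptions (HL) in [11]. Then (B) alone implies all conclusions of Theorem 4.9. Subsequences can be avoided under one further condition.

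**Theorem 5.2.** *Let (Wu), (B), and (T) hold. Suppose the supports of any two optimal invariant measures intersect, as they do when this measure is unique. Then, as $\alpha\uparrow1$, the functions $u_\alpha$ converge pointwise to an inf-compact solution of (2.2).*

**Proof.** Theorem 4.9 applies to every sequence $\alpha_n\uparrow1$. It suffices to show that any two limits $u$ and $u'$ provided by that theorem coincide. Apply Lemmas 4.4 and 4.5 to each of the two sequences, with $g$ equal to the other limit. This shows that $f=u'-u$ is bounded.

Suppose that $b_1=\sup f$ exceeds $b_0=\inf f$, and let $B=\{f\ge(b_0+b_1)/2\}$. Let $\phi$ attain the minimum in the ACOE for $u$. Subtracting the two equations gives
$$f(x)\le\int f(y)\,q(dy|x,\phi(x)).\tag{5.1}$$
Choose $y_j$ with $f(y_j)\ge b_1-1/j$ and integers $N_j\ge j(1+u(y_j))$. Set
$$\nu_j=\frac1{N_j}\sum_{t<N_j}\mathbb P_{y_j}^\phi(z_t\in\cdot).$$
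The ACOE, telescoping, and (5.1) give, respectively,
$$\int c\,d\nu_j\le w^*+\frac1j,\qquad\|\nu_j^{\mathbb X}-\nu_jq\|\le\frac1j,\qquad\int(b_1-f)\,d(\nu_jq)\le\frac1j.$$
The last bound implies $\int p(B^c|z)\,\nu_j(dz)\le\nu_jq(B^c)\to0$. By Lemma 4.2, a subsequence converges to an optimal invariant measure. The continuous function $p(B^c|\cdot)$ vanishes on the support of this measure.

Interchanging $u$ and $u'$ gives an optimal invariant measure on whose support $p(B|\cdot)$ vanishes. At a common point $z$ of the two supports, $p(\mathbb X|z)=0$, contrary to (T). Hence $f$ is constant. Since $\min u=\min u'=0$, we have $u=u'$. ∎

The first example shows that (R) cannot be omitted from Theorem 4.7, even if local boundedness fails at only one state. It compactifies a null recurrent chain in the spirit of Cavazos-Cadena [3].

**Example 5.3.** Let $\mathbb X=\{0,1,\dots,\infty\}$ be the one-point compactification of the nonnegative integers. Each finite state has the single action "continue." From $i\ge1$ the process moves to $i-1$. From $0$ it moves to $i\ge1$ with probability $\gamma_i$, where $\sum_i\gamma_i=1$ and $\sum_ii\gamma_i=\infty$. At $\infty$, "continue" leaves the state unchanged, and a second action moves it to $0$. The cost is $0$ at state $0$ and $1$ elsewhere. Then $Z$ is compact, $c$ is continuous, and (Wu) holds.

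The expected discounted number of visits to $0$, starting from $0$, is $R_\alpha=(1-\sum_i\gamma_i\alpha^{i+1})^{-1}$. The quantity
$$(1-\alpha)R_\alpha=\Big(\sum_i\gamma_i(1+\alpha+\dots+\alpha^i)\Big)^{-1}$$
is at most $1$ and tends to $0$. We have $m_\alpha=(1-\alpha)^{-1}-R_\alpha$, so $w^*=1$. Assumption (B) holds, because
$$u_\alpha(i)=(1-\alpha^i)R_\alpha\le i,\qquad u_\alpha(\infty)=(1-\alpha)R_\alpha\le1.$$
The finite states are isolated, so local boundedness holds at each of them.

However, (2.2) forces $h(i)=h(i-1)$ for all finite $i\ge1$. At state $0$ it then reads $1+h(0)=h(0)$. Thus (2.2) has no real-valued solution.

Deleting the state $\infty$ gives a model that satisfies (Su) and (LB) and still has no solution.

The second example shows that the stronger conclusions of Theorem 4.9 do not follow from (Wu) and (LB).

**Example 5.4.** Let $E=\{0,1,1/2,1/3,\dots\}$, $\mathbb X=E\cup\{2\}$, and $\mathbb A=E$, with the usual topology. States in $E$ have the single action $0$ and move deterministically:
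$$\frac1i\to\frac1{i-1}\quad(i\ge2),\qquad1\to0,\qquad0\to0.$$
Their costs are $1$, except that state $1$ has cost $0$. At state $2$, each action $a\in E$ costs $1+a$ and leads to state $a$. Assumptions (Wu) hold.

Direct calculation gives $m_\alpha=(1-\alpha)^{-1}-1$ and
$$u_\alpha(1/i)=1-\alpha^{i-1},\qquad u_\alpha(0)=1,\qquad0\le u_\alpha(2)\le1.$$
Hence (LB) holds and $w^*=1$.

Equation (2.2) is equivalent to $h(x)=h(0)-1$ for all $x\ne0$. No solution is lower semi-continuous at $0$, and for no solution is the infimum at state $2$ attained. In particular, the function (3.2) is not a solution. No sequence $u_{\alpha_n}$ is lower semi-equicontinuous at $0$, so the criteria of [8, 12] do not apply, whereas Corollary 4.8 does.

## 6 Optimality Equations for Inventory Control Problems

Models with backorders, lost sales, or returns commonly have the dynamics
$$x_{t+1}=\Psi\big(F(x_t,a_t)-D_{t+1}\big).\tag{6.1}$$
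Here $F:Z\to\mathbb R^d$ and $\Psi:\mathbb R^d\to\mathbb X$ are continuous, and the $D_t$ are independent copies of a random vector $D$. The kernel $q$ is then weakly continuous.

Suppose the distribution of $D$ has a nonzero absolutely continuous part with density $f$. Then
$$p(B|z)=\int1_B(\Psi(y))\,f(F(z)-y)\,dy$$
satisfies (T), because translation is continuous in $L^1$; cf. [11, Lemma 5.1]. Theorem 4.9 therefore applies to such a model whenever $c$ is inf-compact and (Bs) holds.

For the single-product model with convex holding costs, the ACOE was proved in [12]. We consider $d$ products with backorders and possibly discontinuous costs. Let $\mathbb X=\mathbb R^d$, $A(x)=[0,\infty)^d$, and
$$x_{t+1}=x_t+a_t-D_{t+1},\qquad c(x,a)=\kappa(a)+\mathbb EH(x+a-D).$$
Assume that, for some $r\ge1$:

- the ordering cost $\kappa$ and the holding/backorder cost $H$ are nonnegative and lower semi-continuous, tend to infinity at infinity, and are bounded by a multiple of $1+|\cdot|^r$;
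- $\kappa(0)=0$ and $\kappa(a+a')\le\kappa(a)+\kappa(a')$;
- $D\ge0$, $\mathbb E|D|^r<\infty$, and no coordinate of $D$ is almost surely zero.

These conditions allow joint setup costs, per-truck charges, and fixed stockout penalties.

**Theorem 6.1.** *This model satisfies (Wu) and (LB), so the conclusions of Theorem 4.7 hold. If the distribution of $D$ has a nonzero absolutely continuous part, then the conclusions of Theorem 4.9 hold as well.*

**Proof.** We adapt the waiting argument of [11, Proposition 6.3]. The function $L(y)=\mathbb EH(y-D)$ is bounded by a multiple of $1+|y|^r$. By Fatou's lemma, it is lower semi-continuous and tends to infinity at infinity. Hence (Wu) holds. Starting at $0$ and reordering each period's demand costs $\mathbb E\kappa(D)+L(0)$ per period, so (G) holds.

The function $v_\alpha$ is lower semi-continuous and dominates $\min_ac(\cdot,a)$, so it attains its minimum at some $y_\alpha$. By (3.1) and Lemma 4.2, $c(y_\alpha,\phi_\alpha(y_\alpha))\le w^*$. Thus all $y_\alpha$ lie in a cube $[-b,b]^d$, where $b>0$ may be taken arbitrarily large. If $y\le y_\alpha$ coordinatewise, ordering $y_\alpha-y+\phi_\alpha(y_\alpha)$ and using subadditivity gives
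$$v_\alpha(y)\le\kappa(y_\alpha-y)+m_\alpha.\tag{6.2}$$

Let $S_t=D_1+\dots+D_t$, and let $\sigma\ge1$ be the first time at which all coordinates of $S_t$ are at least $2b$. All moments of $\sigma$ are finite, since $\sigma$ is bounded by a finite sum of geometric random variables. Starting from $x\in[-b,b]^d$, order nothing before $\sigma$ and then apply (6.2). This gives
$$u_\alpha(x)\le\mathbb E\Big[\sum_{t<\sigma}L(x-S_t)+\kappa(y_\alpha-x+S_\sigma)\Big]\le C_b\,\mathbb E\big[\sigma(1+|S_\sigma|^r)\big],$$
where $C_b$ does not depend on $x$ or $\alpha$.

It remains to show that the last expectation is finite. Let $\sigma_t$ be the time $\sigma$ computed after deleting $D_t$ from the demand sequence. It is independent of $D_t$, has the same distribution as $\sigma$, and satisfies $\sigma\le\sigma_t+1$. Since $|S_\sigma|^r\le\sigma^{r-1}\sum_{t\le\sigma}|D_t|^r$,
$$\mathbb E\big[\sigma|S_\sigma|^r\big]\le\sum_{t\ge1}\mathbb E\big[|D_t|^r(\sigma_t+1)^r1_{\{\sigma_t+1\ge t\}}\big]=\mathbb E|D|^r\;\mathbb E(\sigma+1)^{r+1}<\infty.$$
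Thus (LB) holds, and Corollary 4.8 applies. The last assertion follows from the discussion of (6.1) and Lemma 5.1. ∎

## 7 Conclusions

For inf-compact costs and weakly continuous transition probabilities, the assumptions under which [11] obtains the optimality inequality already imply the optimality equation. Given pointwise boundedness, local boundedness is needed at only one point in the support of each optimal invariant measure. Under the overlap condition (O), pointwise boundedness also gives subsequential convergence of the relative value functions and a stationary policy that attains the minimum. The examples show that neither (R) nor (O) can simply be removed from the corresponding theorem.

Two questions remain. One is whether inf-compactness can be relaxed to near-monotonicity under (R). The other is to describe the limit points of $u_\alpha$ when optimal invariant measures have disjoint supports.

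## A Appendix: Proof of Lemma 5.1

Suppose (O) fails. Then there are points $z_j\to z$ in $Z$ with $\theta(z_j)\to1$. Put $\nu=p(\cdot|z)$ and $m=\nu(\mathbb X)>0$.

First observe that
$$z_j'\to z\ \text{ and }\ \nu(B_j)\to0\quad\Longrightarrow\quad p(B_j|z_j')\to0.\tag{A.1}$$
Otherwise, along a subsequence, $p(B_j|z_j')\ge\varepsilon>0$ and $\sum_j\nu(B_j)\le\varepsilon/2$. For the union $B$ of these sets, this contradicts $p(B|z_j')\to\nu(B)$.

Let $E_j$ be the positive set in a Hahn decomposition of $p(\cdot|z_j)-\nu/2$. Then $p(E_j^c|z_j)\le m/2$, while $p(\mathbb X|z_j)\to m$. Therefore
$$\liminf_jp(E_j|z_j)\ge\frac m2,\qquad\nu(B\cap E_j)\le2q(B|z_j)\quad\text{for all Borel }B.\tag{A.2}$$
By continuity of $p(E_j|\cdot)$ and the definition of $\theta$, we can choose $z_j'$ within distance $1/j$ of $z_j$ such that
$$p(E_j|z_j')\ge p(E_j|z_j)-\frac1j,\qquad\|q(\cdot|z_j')-q(\cdot|z_j)\|\ge\theta(z_j)-\frac1j.\tag{A.3}$$
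The second inequality provides Borel sets $B_j$ with $q(B_j|z_j)\to0$ and $q(B_j^c|z_j')\to0$. By (A.2), $\nu(B_j\cap E_j)\to0$. Hence (A.1) gives
$$p(E_j|z_j')\le p(B_j\cap E_j|z_j')+q(B_j^c|z_j')\to0.$$
This contradicts the first inequalities in (A.2) and (A.3). ∎
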